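# The Hierarchy of Matroid Partition Decompositions Is Strict

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(b,c)$-decomposition of a matroid with cover number $\alpha$, as defined by Im, Moseley and Pruhs, divides the ground set into parts of size at most $c\alpha$ so that every transversal is a union of $b$ independent sets. For the standard matroid classes, $b=1$ suffices. We show that in general $b$ cannot be lowered, even if $c$ may grow to any constant and the ground set may first be cut into a constant number of pieces. For every fixed $b$ and every finite field $\mathbb F_q$, we construct $(b+1,1)$-decomposable $\mathbb F_q$-representable matroids of rank at most $r$ that need $\Omega(r/(1+\log_q r))$ pieces with $(b,O(1))$-decompositions. This is tight up to a constant factor. Without representability, lowering $b$ from $2$ to $1$ can take $\Omega(\sqrt{n/\log n})$ pieces on $n$ elements, while $O(\sqrt n)$ pieces suffice for every matroid. Lowering it from $b+1$ to $b$ takes $n^{\Theta(1/b)}$ pieces in the worst case.

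*Keywords:* Matroid, Partition Decomposition, Weak Map, Cover Number, Lower Bound

## 1. Introduction

Let $M=(X,\mathcal I)$ be a loopless matroid on $n$ elements. Its **cover number** $\alpha(M)$ is the least number of independent sets whose union is $X$. Im, Moseley and Pruhs [10] call a partition of $X$ a **$(b,c)$-decomposition** if its parts have size at most $c\,\alpha(M)$ and each of its transversals can be covered by $b$ independent sets. When $b=1$, this is a weak map to a partition matroid. A class of matroids is *partition decomposable* if a single pair $(b,c)$ works for all its members. This paper asks whether allowing $b>1$ adds any power.

> **Reduction Problem:** A matroid $M$ has a $(b+1,1)$-decomposition. Into how many pieces must its ground set be cut so that each piece has a partition into parts of size at most $c\,\alpha(M)$ whose transversals can be covered by $b$ independent sets?

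There is an easy way to obtain a $(b,c)$-decomposition: cut $X$ into $b$ pieces and find a weak map with small parts on each. If the answer to the reduction problem were bounded, a bounded number of weak maps could replace any decomposition with constant $b$. We show that the answer is unbounded at every level. Over a finite field it has the same order as for matroids that come with no decomposition at all.

### 1.1. Background

Given $(b_i,c_i)$-decompositions of $k$ matroids, the algorithm of [10] covers the ground set by common independent sets with approximation ratio $(\prod_i b_i)(\sum_i c_i)$. The parameter $b$ is therefore the expensive one. The decompositions in [10] have $b=1$ for graphic, laminar and transversal matroids. For gammoids they have $b=18$, and the first open problem in [10] asks to bring this down to $1$ efficiently.

Bérczi, Schwarcz and Yamaguchi [5] proved that gammoids are $(1,2)$-decomposable, and Leichter, Moseley and Pruhs [11] gave a polynomial-time algorithm. Both arguments use the structure of gammoids. One could hope for a general procedure that lowers $b$ in any decomposition. We know of no earlier obstacle to such a procedure, since we know of no earlier class that is partition decomposable but not $(1,O(1))$-decomposable.

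### 1.2. Our Results

Throughout, $b\ge1$ is an integer, $c\ge1$ is real, and $\log$ means $\log_2$.

**Definition 1.** *Let $\mathcal Y$ be a family of disjoint subsets of $X$.*

- *A set is **rainbow** if it lies in the union of $\mathcal Y$ and has at most one element in each member.*
- *$\mathcal Y$ is **$b$-safe** if every rainbow set can be covered by $b$ independent sets.*
- *A **$(b,c)$-piece** is the union of a $b$-safe family whose members have size at most $c\,\alpha(M)$.*

*We write $\sigma_{b,c}(M)$ for the least number of $(b,c)$-pieces that cover $X$.*

Thus $M$ is $(b,c)$-decomposable exactly when $\sigma_{b,c}(M)=1$, and always $\sigma_{b,c}(M)\le\sigma_{1,c}(M)$. Part sizes are measured against the cover number of the whole matroid, which only strengthens our lower bounds.

Our first theorem solves the reduction problem over every finite field, up to a factor depending only on $b$. For $x\ge1$, let
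$$\varphi_q(x)=\frac{x}{1+\log_q x}.$$

**Theorem 2.** *Let $q$ be a prime power.*

- *(a) If $r$ is sufficiently large in terms of $b$, there is a $(b+1,1)$-decomposable $\mathbb F_q$-representable matroid $M$ of rank at most $r$ such that, for all $c\in[1,r]$,*
$$\sigma_{b,c}(M)\ \ge\ \frac{\varphi_q(r/c)}{12(2b+1)^6}.$$
- *(b) Every $\mathbb F_q$-representable matroid $M$ of rank at most $r$ has $\sigma_{1,c}(M)=O(\varphi_q(r/c))$ for all $c\in[1,r]$. The implied constant is absolute.*

For constant $b$ and $c$, the worst case is therefore $\Theta(r/\log r)$ for binary matroids and $\Theta(r)$ when $q\ge r$.

The matroids in Theorem 2(a) have exponentially many elements in terms of their rank. If we do not ask for representability, the separation becomes polynomial in $n$.

**Theorem 3.** *Let $n\ge2$ and $c\ge1$.*

- *(a) Some $(2,1)$-decomposable matroid $M$ on $n$ elements has $\sigma_{1,c}(M)\ge\varepsilon\sqrt{n/(c\log n)}$, where $\varepsilon>0$ is an absolute constant.*
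- *(b) Every matroid $M$ on $n$ elements has $\sigma_{1,c}(M)\le\lceil\sqrt{2n/c}\,\rceil$.*

**Theorem 4.** *Let $n\ge2$, $b\ge1$ and $c\ge1$.*

- *(a) Some $(b+1,1)$-decomposable matroid $M$ on $n$ elements has $\sigma_{b,c}(M)\ge\frac1{20}\big(n/(c\log n)\big)^{1/(2b+3)}$.*
- *(b) Every $(b+1,1)$-decomposable matroid $M$ on $n$ elements has $\sigma_{b,c}(M)\le\lceil 9n^{1/b}\rceil$.*

For constant $c$, Theorem 4 shows that the worst-case number of pieces tends to infinity when $b=o(\log n)$ and is bounded when $b=\Omega(\log n)$.

It is also asked in [10] whether the partition decomposable matroids can be characterized. The next corollary rules out a characterization in terms of boundedly many matroids of the standard types.

**Corollary 5.** *For all constants $s,C\ge1$, there is a $(2,1)$-decomposable binary matroid $M$ whose ground set cannot be covered by the ground sets of $s$ matroids $M'$ with the following properties: $M'$ is graphic, laminar, transversal or a gammoid; $\alpha(M')\le C\alpha(M)$; and every independent set of $M'$ is independent in $M$.*

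*Proof.* Matroids of these four types are $(1,2)$-decomposable [5]. So the ground set of each $M'$ is a $(1,2C)$-piece of $M$. Apply Theorem 2(a) with $b=1$, $q=2$ and $r$ large. □

Section 3 proves Theorem 2(a), and Section 4 proves Theorems 3(a) and 4(a). The upper bounds are in Section 5.

## 2. Related Results

The closest earlier work shows that some matroids have no good decomposition at all. Abdolazimi, Karlin, Klein and Oveis Gharan [1] proved that a $(1,c)$-decomposition of the rank-$r$ binary projective geometry needs $c=\Omega(r)$. Their argument also applies to weak maps on subsets. Leichter, Moseley and Pruhs [12] showed that these geometries are not partition decomposable, and van der Pol [13] extended this to random subsets of projective geometries.

Dughmi, Kalayci and Patel [6] studied the related partition property from the secretary problem. For full linear matroids they obtained lower bounds of order $r/\log r$ over $\mathbb F_2$ and order $r$ over large fields. Theorem 2(a) reaches these orders for matroids that do have a decomposition, and it does so at every level $b$.

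The covering problem itself has since been handled for general matroids without partition decompositions [2, 4]. In particular, $1+\sum_i(\alpha(M_i)-1)$ common independent sets that cover the ground set can be found in polynomial time [4]. Our bounds concern the decompositions and are not hardness results for covering.

We borrow three ideas. Lemma 8 uses pairwise independent random vectors that lie in a small subspace, a standard device that is also central to [6]. Property (i) of Lemma 6 is a subspace design condition, a notion due to Guruswami and Xing [8]. Lemma 11 is a truncated form of Hrushovski's predimension construction [9], and is close to the matroids that Balcan and Harvey [3] build from expanders.

We write $\operatorname{rk}$ for the rank function and use the following theorem of Edmonds [7] throughout: a set $S$ can be covered by $b$ independent sets if and only if $|A|\le b\operatorname{rk}(A)$ for all $A\subseteq S$. We also use that a $b$-safe family remains $b$-safe when elements are deleted or members are merged.

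## 3. Separations over Finite Fields

This section proves Theorem 2(a). The matroid is a union of large subspaces. No small subspace meets too many of them, which gives a $(b+1)$-safe partition. On the other hand, dense subsets of a few of them always have a transversal that needs more than $b$ independent sets.

Fix $b$ and $q$, write $\mathbb F=\mathbb F_q$, and let
$$\ell=2b+1,\qquad t=\left\lfloor\frac{r-1}{6b+4}\right\rfloor,\qquad N=(6b+4)t,\qquad p=6t .$$
Define the subspace
$$D=\{(\underbrace{x,\dots,x}_{b},\underbrace{y,\dots,y}_{b},x+y): x,y\in\mathbb F^N\}\ \subseteq\ (\mathbb F^N)^\ell .$$
A tuple in $D$ consists of $2b+1$ vectors of rank at most $2$.

### 3.1. A Union of Random Subspaces Is $(b+1,1)$-Decomposable

**Lemma 6.** *If $t$ is sufficiently large in terms of $b$, there are subspaces $V_1,\dots,V_t$ of $\mathbb F^N$, each of dimension $N-p$, such that:*

- *(i) every subspace of dimension $d$ has nonzero intersection with at most $(b+1)d$ of the $V_i$;*
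- *(ii) for all distinct $i_1,\dots,i_\ell$, we have $(V_{i_1}\times\dots\times V_{i_\ell})+D=(\mathbb F^N)^\ell$.*

*Proof.* Let $P_1,\dots,P_t$ be independent uniformly random $p\times N$ matrices, and let $V_i=\ker P_i$.

For (i), only dimensions $1\le d<t/(b+1)$ need attention. There are at most $q^{dN}$ subspaces of dimension $d$. A fixed one has nonzero intersection with $V_i$ with probability at most $q^{d-p}$, independently over $i$. Since $N-(b+1)p=-2t$, property (i) fails in dimension $d$ with probability at most
$$q^{dN}\,2^t\,q^{(d-p)((b+1)d+1)}\ \le\ q^{\,d((b+1)d-2t)+t+d-p}\ \le\ q^{-5t}.$$

For (ii), fix distinct indices and consider the map $P(z)=(P_{i_1}z_1,\dots,P_{i_\ell}z_\ell)$. Its kernel is $V_{i_1}\times\dots\times V_{i_\ell}$. It suffices to show that $P(D)=(\mathbb F^p)^\ell$. This also shows that each $P_{i_j}$ has rank $p$, which gives the claimed dimension.

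If $P(D)\neq(\mathbb F^p)^\ell$, there are row vectors $w_1,\dots,w_\ell\in\mathbb F^p$, not all zero, with $\sum_j w_jP_{i_j}z_j=0$ for all $z\in D$. Put
$$f=\sum_{j\le b}w_jP_{i_j},\qquad f'=\sum_{b<j\le 2b}w_jP_{i_j},\qquad f''=w_\ell P_{i_\ell}.$$
The condition says that $f+f''=0$ and $f'+f''=0$. For fixed $w$, these three vectors are independent. Each is uniform in $\mathbb F^N$ if its block of $w$ is nonzero, and is zero otherwise.

At most $3q^{bp}$ choices of $w$ have exactly one nonzero block, and each satisfies the condition with probability $q^{-N}$. Each of the at most $q^{\ell p}$ other nonzero choices satisfies it with probability $q^{-2N}$. The failure probability for the fixed indices is thus at most $3q^{-4t}+q^{-2t}$.

Altogether the construction fails with probability at most $tq^{-5t}+4t^\ell q^{-2t}$. This is less than $1$ for large $t$, uniformly in $q$. □

Let $v=q^{N-p}$. For $i\in[t]$, let $X_i$ be a copy of $V_i\setminus\{0\}$, with each element represented by its vector. Copies of the same vector in different $X_i$ are distinct elements. Let $X_0$ consist of $v$ parallel elements in one new coordinate. Our matroid $M$ is the linear matroid on $X=X_0\cup\dots\cup X_t$. Its rank is at most $N+1\le r$, and $|X|=v+t(v-1)\ge tv$.

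**Lemma 7.** *We have $v\le\alpha(M)\le(b+1)v$, and $X_0,\dots,X_t$ is a $(b+1,1)$-decomposition of $M$.*

*Proof.* By property (i), a rainbow set $A$ that avoids $X_0$ has $|A|\le(b+1)\operatorname{rk}(A)$. Adding an element of $X_0$ raises both size and rank by one. So the partition is $(b+1)$-safe.

Since $X$ is a union of $v$ rainbow sets, $\alpha(M)\le(b+1)v$. The parallel class $X_0$ gives $\alpha(M)\ge v$, and every part has size at most $v$. □

The set $X_0$ serves only to make the second parameter equal to $1$. Without it, the same partition is a $(b+1,6b+4)$-decomposition.

### 3.2. All $(b,c)$-Pieces Are Small

For $0<\eta\le1$, let $\lambda(\eta)=2+\lceil\log_q(1/\eta)\rceil$. We first show that a small subspace can meet many dense sets.

**Lemma 8.** *Let $B_1,\dots,B_G$ be subsets of a finite $\mathbb F$-vector space $U$, each of size at least $\eta|U|$. Then some subspace of dimension at most $\lambda(\eta)$ meets at least $G/2$ of them.*

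*Proof.* Let $d=\lambda(\eta)-1$, and choose $z_0,\dots,z_d\in U$ independently and uniformly. The $q^d$ vectors $z_0+\sum_{j=1}^d\xi_jz_j$, for $\xi\in\mathbb F^d$, are uniform and pairwise independent. The number of them in $B_g$ has mean at least $\eta q^d\ge2$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $1/2$. Hence the span of $z_0,\dots,z_d$ meets at least $G/2$ of the sets in expectation. □

The next lemma is the main step. It bounds the number of large members of a safe family that lie in different subspaces.

**Lemma 9.** *Let $I\subseteq[t]$, and let $A_i\subseteq X_i$ have size at least $\eta v$ for each $i\in I$. If $(A_i)_{i\in I}$ is $b$-safe, then $|I|\le\ell^4\lambda(\eta)$.*

*Proof.* Write $\lambda=\lambda(\eta)$. Form $G=\lfloor|I|/\ell\rfloor$ disjoint groups of $\ell$ indices from $I$.

Consider a group $g=(i_1,\dots,i_\ell)$. By property (ii), the subspace $V_{i_1}\times\dots\times V_{i_\ell}$ has a complement contained in $D$. Let $\psi_g$ be the projection onto this subspace along that complement. Then
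$$\psi_g(z)-z\in D\qquad\text{for all }z\in(\mathbb F^N)^\ell. \tag{1}$$
Let $B_g=\psi_g^{-1}(A_{i_1}\times\dots\times A_{i_\ell})$. Because $\psi_g$ is linear and onto, $B_g$ has density at least $\eta^\ell$ in $(\mathbb F^N)^\ell$.

The sets $B_g$ all lie in the same space. By Lemma 8, some subspace $L$ of dimension at most $\lambda(\eta^\ell)\le\ell\lambda$ meets $G'\ge G/2$ of them. Let $W\subseteq\mathbb F^N$ be the sum of the $\ell$ coordinate projections of $L$. Then $\dim W\le\ell^2\lambda$.

For each of these $G'$ groups, pick $z\in L\cap B_g$ and take the $\ell$ coordinates of $\psi_g(z)$, one from each $A_{i_j}$. By (1), they lie in the span of $W$ and two further vectors. The chosen elements therefore form a rainbow set of size $(2b+1)G'$ and rank at most $\ell^2\lambda+2G'$.

Since the family is $b$-safe,
$$(2b+1)G'\le b(\ell^2\lambda+2G').$$
So $G\le2G'\le2b\ell^2\lambda$, and $|I|\le\ell(G+1)\le\ell^4\lambda$. □

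We next bound the total size of the small members inside one subspace.

**Lemma 10.** *Let $i\in[t]$. If a $b$-safe family consists of subsets of $X_i$ of size less than $\eta v$, then its union has size at most $(4b\lambda(\eta)+1)\eta v$.*

*Proof.* Merge the members greedily into $G$ sets with sizes in $[\eta v,2\eta v)$, leaving fewer than $\eta v$ elements over. Lemma 8, applied in $V_i$, gives a rainbow set of size at least $G/2$ and rank at most $\lambda(\eta)$. Hence $G\le2b\lambda(\eta)$, and the union has size at most $(2G+1)\eta v$. □

*Proof of Theorem 2(a).* Let $\eta=c/r$ and $\lambda=\lambda(\eta)$. Let $\mathcal Y$ be a $b$-safe family whose members have size at most $c\,\alpha(M)\le(b+1)cv$. Form a bipartite graph on $[t]$ and $\mathcal Y$ by joining $i$ to $Y$ when $|X_i\cap Y|\ge\eta v$.

For any matching in this graph, the corresponding intersections $X_i\cap Y$ form a $b$-safe family to which Lemma 9 applies. By Kőnig's theorem, the graph therefore has a vertex cover of size at most $\ell^4\lambda$. Each vertex of the cover is a set $X_i$ or $Y$ with at most $(b+1)cv$ elements.

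Every remaining element of $\bigcup\mathcal Y$ lies in $X_0$ or in an intersection $X_i\cap Y$ of size less than $\eta v$. Applying Lemma 10 to each $i$, and using $t\eta\le c$, gives
$$\Big|\bigcup\mathcal Y\Big|\ \le\ \ell^4\lambda(b+1)cv+v+(4b\lambda+1)cv\ \le\ \ell^5\lambda cv .$$
Since $|X|\ge tv$, we obtain $\sigma_{b,c}(M)\ge t/(\ell^5\lambda c)$. Finally, $t\ge r/(4\ell)$ for large $r$, and $\lambda\le3(1+\log_q(r/c))$. Together with Lemma 7, this proves the theorem. □

## 4. Polynomial Separations

We now construct matroids in which every set no larger than the rank can be covered by $b+1$ independent sets. For these matroids, finding a $(b+1,1)$-decomposition is trivial.

### 4.1. Sparse Hypergraphs Give $(b+1,1)$-Decomposable Matroids

Fix a positive integer $t$. Let $H$ be a hypergraph with nonempty edges on a vertex set containing $X$. Let $e(B)$ be the number of edges contained in $B$, counted with multiplicity. Call a set of vertices *small* if it has size at most $2(b+1)t$.

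**Lemma 11.** *Suppose that $n=|X|\ge(b+1)t$ and that*
$$(b+1)\,e(B)\le|B|\qquad\text{for every small set }B. \tag{2}$$
*Then there is a $(b+1,1)$-decomposable matroid $M$ on $X$ with $\alpha(M)=\lceil n/t\rceil$ such that $\operatorname{rk}(B\cap X)\le|B|-b\,e(B)$ for every small set $B$.*

*Proof.* Let $\delta(B)=|B|-b\,e(B)$. This function is submodular, because $e$ is supermodular. By (2), $\delta(B)\ge|B|/(b+1)$ for small $B$. For $A\subseteq X$, define
$$\operatorname{rk}(A)=\min\big(\{t\}\cup\{\delta(B):B\supseteq A,\ B\text{ small}\}\big).$$
This function is integer-valued and monotone, and $0\le\operatorname{rk}(A)\le|A|$.

To check submodularity, take $A,A'\subseteq X$. If either set has rank $t$, the inequality follows from monotonicity. Otherwise their ranks are attained by sets $B,B'$ of size less than $(b+1)t$. Then $B\cup B'$ and $B\cap B'$ are small, and
$$\operatorname{rk}(A\cup A')+\operatorname{rk}(A\cap A')\le\delta(B\cup B')+\delta(B\cap B')\le\delta(B)+\delta(B').$$
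So $\operatorname{rk}$ is the rank function of a matroid $M$.

We have $\operatorname{rk}(A)\ge\min\{t,|A|/(b+1)\}$ for all $A$, and $\operatorname{rk}(X)\le t$. By Edmonds' theorem, $\alpha(M)=\lceil n/t\rceil$, and every set of at most $t$ elements can be covered by $b+1$ independent sets. Hence any partition of $X$ into $t$ parts of nearly equal size is a $(b+1,1)$-decomposition. □

In both applications below, we use that there are at most $(n+1)^n$ families of disjoint nonempty subsets of $X$.

### 4.2. Lowering $b$ from Two to One

For $b=1$, every small edge of $H$ inside $X$ is dependent. We choose enough random edges that every family with small members and a large union has a rainbow edge.

*Proof of Theorem 3(a).* We may assume that $n/(c\log n)$ exceeds a large absolute constant. Otherwise the free matroid suffices for small enough $\varepsilon$. Set
$$\ell=\lceil5\log n\rceil,\qquad t=\big\lfloor\sqrt{c\ell n/12}\big\rfloor,\qquad w=c\lceil n/t\rceil .$$
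Then $\ell\le t$ and
$$12t\ \le\ \ell w\ \le\ 14\sqrt{c\ell n}\ \le\ n. \tag{3}$$
Let $\pi=(\ell w/n)^\ell$ and $m=\lceil n^2/\pi\rceil\le 2n^2/\pi$. Draw $m$ lists, each consisting of $\ell$ independent uniform elements of $X$. The set of entries of each list is an edge of $H$.

We first verify (2) with $b=1$. If a small set $B$ violates it, then for $u=\lfloor|B|/2\rfloor+1\le3t$, some $u$ lists lie inside a set of size at most $2u$. For a given $u$, the probability of this is at most
$$m^u\,n^{2u}\Big(\frac{2u}{n}\Big)^{\ell u}\ \le\ \left(2n^4\Big(\frac{6t}{\ell w}\Big)^{\ell}\right)^{u}\ \le\ \Big(\frac2n\Big)^u .$$
The sum over $u\ge1$ is less than $1/2$.

Next, fix a family of disjoint sets of size at most $w$ whose union has size at least $2\ell w$. Expose the entries of one list in order. At each step, at least $\ell w$ elements lie in members not yet visited. So the list visits $\ell$ different members with probability at least $\pi$. The probability that some such family has no list of this kind is at most $(n+1)^n\exp(-n^2)<1/2$.

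Choose $H$ for which neither failure occurs, and let $M$ be given by Lemma 11. Then $w=c\,\alpha(M)$. Every family as above has a rainbow edge, and this edge is dependent. Hence each $(1,c)$-piece has fewer than $2\ell w$ elements. By (3),
$$\sigma_{1,c}(M)\ \ge\ \frac{n}{2\ell w}\ \ge\ \frac1{28}\sqrt{\frac{n}{c\ell}} .\qquad\square$$

### 4.3. Lowering $b+1$ to $b$

For general $b$, we add auxiliary sets called *roots*. Each edge consists of a root and a tuple of $b+1$ elements of $X$. Once a root has been paid for, each of its tuples adds at most one to the rank. Sufficiently many disjoint tuples with a common root therefore cannot be covered by $b$ independent sets.

*Proof of Theorem 4(a).* Let
$$s=\Big\lfloor\tfrac1{20}\big(n/(c\log n)\big)^{1/(2b+3)}\Big\rfloor .$$
We construct $M$ with $\sigma_{b,c}(M)\ge s+1$. If $s=0$, take the free matroid. Otherwise set
$$a=b+1,\quad \rho=\lceil3\log n\rceil,\quad h=b\rho+1,\quad J=2h(2s)^a,\quad t=\lceil4ahcs\rceil .$$
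We have $h\le a\rho$ and $t\le20a^2cs\log n$. Since $500a^7\le10^{2a+1}$ for $a\ge2$,
$$50a^5(2s)^{2a}\,t\ \le\ (20s)^{2a+1}c\log n\ \le\ n. \tag{4}$$
In particular, $n\ge at$.

Take $n^2$ disjoint roots, each consisting of $\rho$ new vertices. For each root, draw $J$ tuples of $a$ elements of $X$, with all draws independent and uniform. The entries of a tuple, together with its root, form an edge of $H$. Each root uses $L=aJ\le2a^2\rho(2s)^a$ draws.

We first verify (2). Fix $u\le2at/\rho$ roots and order their $Lu$ draws. Call a draw a *repeat* if its value occurred earlier in this order. Given the earlier draws, this happens with probability at most $Lu/n$. By (4),
$$\frac{3L^2u}{\rho n}\ \le\ \frac{24a^5(2s)^{2a}t}{n}\ \le\ \frac12 .$$
The probability that some $u$ roots have at least $\rho u$ repeats is therefore at most
$$n^{2u}\binom{Lu}{\rho u}\Big(\frac{Lu}{n}\Big)^{\rho u}\ \le\ \left(n^2\Big(\frac{3L^2u}{\rho n}\Big)^{\rho}\right)^{u}\ \le\ n^{-u}.$$
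The sum over $u\ge1$ is less than $1/2$.

Suppose that none of these events occurs. Let $B$ be small, and let $u\le2at/\rho$ be the number of whole roots it contains. The edges inside $B$ account for $a\,e(B)$ draws of these roots, of which at most $\rho u$ are repeats. Hence
$$|B|\ \ge\ \rho u+\big(a\,e(B)-\rho u\big)\ =\ a\,e(B),$$
which is (2).

Now let $w=c\lceil n/t\rceil\le n/(2ahs)$. Fix a family of disjoint subsets of $X$ of size at most $w$ whose union has size at least $n/s$. Scan the tuples of one root. Accept a tuple if its entries lie in $a$ different members, none of which is used by an earlier accepted tuple. The root *succeeds* if $h$ tuples are accepted.

Until the root succeeds, each entry has at least $n/s-ahw\ge n/(2s)$ admissible values. So each tuple is accepted with conditional probability at least $(2s)^{-a}$. With an unlimited supply of tuples, the expected time to succeed would be at most $h(2s)^a=J/2$. By Markov's inequality, each root succeeds with probability at least $1/2$. The roots are independent, so the probability that some such family has no successful root is at most $(n+1)^n2^{-n^2}<1/2$.

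Choose $H$ for which neither failure occurs, and let $M$ be given by Lemma 11. Then $w=c\,\alpha(M)$. For any family as above, a successful root $R$ gives a rainbow set $S$ of size $ah$. The set $S\cup R$ is small and contains at least $h$ edges. Thus
$$\operatorname{rk}(S)\le ah+\rho-bh=h+\rho,\qquad\text{and so}\qquad b\operatorname{rk}(S)\le ah-1<|S| .$$
The family is therefore not $b$-safe. Every $(b,c)$-piece has fewer than $n/s$ elements, and $\sigma_{b,c}(M)\ge s+1$. □

## 5. Covering Matroids by Pieces

This section proves the upper bounds. Write $\alpha=\alpha(M)$ and $w=\lfloor c\alpha\rfloor$, so that $w\ge\max\{\alpha,c\alpha/2\}$. Any set of at most $w$ elements is a $(1,c)$-piece, since it can be taken as a single member. Any independent set is also a $(1,c)$-piece, since it can be split into singletons.

*Proof of Theorem 3(b).* These two kinds of pieces give $\sigma_{1,c}(M)\le\min\{\alpha,\lceil2n/(c\alpha)\rceil\}\le\lceil\sqrt{2n/c}\,\rceil$. □

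*Proof of Theorem 4(b).* Give each part of a $(b+1,1)$-decomposition one of $s=\lceil9n^{1/b}\rceil$ colors, independently and uniformly. A flat of rank $d$ meets at most $(b+1)d$ parts, and there are at most $n^d$ flats of rank $d$. The probability that some flat of some rank $d\ge1$ meets $bd+1$ parts of one color is at most
$$\sum_{d\ge1}n^d\,2^{(b+1)d}\,s^{-bd}\ \le\ \sum_{d\ge1}(4/9)^d\ <\ 1 .$$
When this does not happen, the parts of each color form a $b$-safe family. □

For representable matroids, we project to a small projective space and cover that space by independent sets.

**Lemma 12.** *Let $M$ be represented in $\mathbb F_q^r$, and let $Y\subseteq X$ have size $xw$ with $x\ge1$. Then at least half of $Y$ can be covered by at most $36\varphi_q(x)$ $(1,c)$-pieces.*

*Proof.* If $x<q^2$, cut $Y$ into $\lceil x\rceil\le6\varphi_q(x)$ sets of size at most $w$.

Otherwise let $d=\lfloor\log_qx\rfloor\ge2$. The projective space of $\mathbb F_q^d$ has $P=(q^d-1)/(q-1)\le x$ points. Choose a uniformly random linear map $f:\mathbb F_q^r\to\mathbb F_q^d$. The *fiber* of a point is the set of $y\in Y$ for which $f(y)$ spans that point.

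Fix $y\in Y$. We have $f(y)=0$ with probability at most $1/4$. At most $\alpha$ elements, including $y$, are parallel to $y$. The image of any other element is uniform and independent of $f(y)$. So, given $f(y)\ne0$, the fiber containing $y$ has expected size at most $\alpha+|Y|/P\le2|Y|/P$. By Markov's inequality, $y$ lies in a fiber of size at most $8|Y|/P$ with probability at least $1/2$.

Fix $f$ for which such fibers contain at least half of $Y$. Cut each of them into at most $\lceil8x/P\rceil$ numbered chunks of size at most $w$.

The ratio $(1+q+\dots+q^{j-1})/j$ increases with $j$. By Edmonds' theorem, the projective space is thus a union of $\lceil P/d\rceil$ independent sets. Fix one of these sets and one chunk number. The corresponding chunks form a $1$-safe family, because $f$ maps each rainbow set injectively to an independent set. The number of pieces is at most
$$\lceil P/d\rceil\,\lceil8x/P\rceil\ \le\ 18x/d\ \le\ 36\varphi_q(x).\qquad\square$$

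*Proof of Theorem 2(b).* Let $x_0=2r/c$, so that $|X|\le r\alpha\le x_0w$. Apply Lemma 12 to the uncovered elements as long as their number is $xw$ with $x\ge\sqrt{x_0}$. In this range, $\varphi_q(x)\le2x/(1+\log_qx_0)$. Since $x$ at least halves in each round, these rounds use at most $144\varphi_q(x_0)$ pieces. The remaining elements need at most $\lceil\sqrt{x_0}\rceil=O(\varphi_q(x_0))$ pieces. Finally, $\varphi_q(x_0)\le2\varphi_q(r/c)$. □

## 6. Conclusion and Open Problems

Each increase of $b$ in the definition of [10] admits new classes of matroids, already among binary matroids. The improvement from $b=18$ to $b=1$ for gammoids therefore has no counterpart for general partition decomposable classes. The following questions remain open.

- Can the $\sqrt{\log n}$ gap in Theorem 3 be closed?
- For fixed $b\ge2$ and $c$, Theorem 4 places the exponent of $n$ between $1/(2b+3)$ and $1/b$. What is its exact value?
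- Can representable matroids give a separation that is polynomial in $n$?
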